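\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\PR}{\mathbb P}
\newcommand{\EX}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Universality of the bit-entropy phase transition]
{Universality of the bit-entropy phase transition for linear random energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In many spin glasses and optimization problems, the configurations form a set
$\Sigma\subset\{0,1\}^n$ and the energy is $\sum_i\sigma_iX_i$. Let the $X_i$ be
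independent random $B$-bit integers. Bauke and Mertens predicted that the
spectrum changes from a fully occupied, highly degenerate lattice to a sparse,
nondegenerate set when $B$ crosses the configurational entropy. We prove this for
every $\Sigma$, simultaneously at all energies, provided $B/\log n\to\infty$ and
$\log|\Sigma|=O(B)$. Let $S(E)$ be the coarse-grained entropy of the sample at
energy $E$. For a constant $K$, with high probability, every level with
$S(E)\geq B+K\log_2n$ carries $(1+o(1))2^{S(E)-B}$ configurations. Where
$S(E)\leq B-K\log_2n$, almost all configurations are alone on their level, and in
between the degeneracies have Poisson statistics. The main step is a local law
for individual levels, with square-root error up to a polynomial factor. For Ising
spin glasses with uniform couplings on connected regular graphs with $N$ vertices,
we locate the transition at extensive energies. At typical energies we show that
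the maximal overlap between adjacent levels tends to zero if and only if
$\lim B/N\geq1$, and that it does not jump at this point.
\end{abstract}

\maketitle

\section{Introduction}

Random number partitioning has a phase transition that is controlled by the
precision of its input. Suppose that $n$ random $B$-bit integers are to be split
into two groups whose sums differ by at most one. If $B/n$ stays below one there
are exponentially many solutions, and if it stays above one there are none.
Borgs, Chayes and Pittel \cite{BCP} proved this and determined the critical
window. A constrained version was analyzed in \cite{BCMP}.

Bauke and Mertens \cite{BM} argued that nothing in this picture is special to
partitioning. Consider any set $\Sigma\subset\{0,1\}^n$ of feasible
configurations, with energy
\begin{equation}\label{energy}
H(\sigma)=\sum_{i=1}^n\sigma_iX_i .
\end{equation}
If $\Sigma$ is the set of cuts of a graph, this is an affine function of the Ising
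spin glass Hamiltonian. Tours, perfect matchings and spanning trees give the
corresponding optimization problems. On the basis of heuristics and simulations,
Bauke and Mertens predicted that all such systems have a sharp transition when the
number of bits in a coupling equals the entropy of the configurations. With more
bits, the spectrum should locally resemble that of a random energy model (REM).
With fewer bits, all available levels should be filled, each by exponentially many
configurations. Borgs, Chayes, Mertens and Nair \cite[Section 4.3]{BCMN1} posed the
universality of this transition as an open problem.

Rigorous work has concentrated on real couplings, that is, on $B=\infty$. The local
REM property was proved for number partitioning in \cite{BCMN1,BCMN2}, and for
many spin glasses by Bovier and Kurkova \cite{BK}. See \cite{CF} for recent results
on random samples of configurations. These theorems describe the spectrum near one
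prescribed energy. For mean-field spin glasses, the recent preprint \cite{Zeros}
controls the density of states simultaneously in intervals of length $e^{-cN}$,
where $N$ is the number of spins and $c>0$ is some constant, at energies up to the
static transition.

The degenerate phase asks for a statement about each of exponentially many levels,
all the way down to the mean level spacing. The closest results of this kind
concern sums in a finite group, where the mean occupation is constant. They include
the theorems of Erd\H os and R\'enyi \cite{ER} and Erd\H os and Hall \cite{EH} for
$\Sigma=\{0,1\}^n$, and those of Dhar and Dvir \cite{DD} and Jaber, Kumar and
Zuckerman \cite{JKZ} on linear hashing of arbitrary sets over finite fields. Over
the integers, the density of states is itself random, varies by exponential
factors, and is unknown for most models.

In this paper we establish the transition in the occupation of the levels for
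arbitrary $\Sigma$, at all energies at once, whenever $B/\log n\to\infty$ and
$\log|\Sigma|=O(B)$. No assumption is made on overlaps or on the symmetry of
$\Sigma$. In particular, the result holds inside the spin glass phase of the
Sherrington--Kirkpatrick (SK) model.

\section{Statement of Results}

Let $B\geq1$ and $M=2^B$. We call independent integer random variables
$X_1,\dots,X_n$ \emph{$B$-bit couplings} if, for every $i$,
\begin{equation}\label{couplings}
\sum_{x\in\Z}\bigl|\PR(X_i=x+1)-\PR(X_i=x)\bigr|\leq\frac nM,
\qquad \EX|X_i|\leq nM .
\end{equation}
This covers the uniform distributions on $\{1,\dots,M\}$ and $\{-M,\dots,M\}$. For
large $n$ it also covers $\lfloor M\xi\rfloor$, where $\xi$ has finite mean and a
fixed density of bounded variation. For nonempty $\Sigma\subset\{0,1\}^n$ and
$E\in\Z$, let
\[
g(E)=|\{\sigma\in\Sigma:H(\sigma)=E\}|,\qquad
Z(E,w)=|\{\sigma\in\Sigma:|H(\sigma)-E|\leq w\}| .
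\]
Thus $g(E)$ is the degeneracy of the level $E$. Given a constant $c$, we set
\begin{equation}\label{entropy}
W=\lfloor M/n^c\rfloor,\qquad
\lambda(E)=\frac{Z(E,W)}{2W+1},\qquad
S(E)=\log_2\bigl(M\lambda(E)\bigr),
\end{equation}
so that $\lambda(E)=2^{S(E)-B}$. The \emph{local entropy} $S(E)$ is the logarithm
of the density of states, with energy measured in units of $M$. It is a coarse
quantity, since the leading $O(\log n)$ bits of the couplings determine all
energies to an accuracy much better than $W$. We call $[E-W,E+W]\cap\Z$ the
\emph{window} of $E$. We abbreviate ``with probability tending to one'' by w.h.p.

In this notation, the prediction of \cite{BM,BCMN1} reads informally as follows.

\begin{conjecture}\label{conj}
For any $\Sigma$, there is a sharp transition at $B=S(E)$. For smaller $B$, all
levels are occupied and highly degenerate. For larger $B$, the spectrum is sparse
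and its levels are typically nondegenerate.
\end{conjecture}

Our main theorem says that, up to a polynomial factor, $g$ is as regular as it
would be for independent energies with a smooth density.

\begin{theorem}[Local law]\label{thm:local}
There is an absolute constant $C$ with the following property. Let $n,A\geq2$, let
$X_1,\dots,X_n$ be $B$-bit couplings, and let $\Sigma\subset\{0,1\}^n$ satisfy
$\log_2|\Sigma|\leq AB$. Put $Q=n^{C\log A}$. With probability at least $1-1/n$,
\begin{equation}\label{local}
|g(E')-g(E)|\leq Q\Bigl(1+\sqrt{g(E)}+g(E)\frac{|E'-E|}{M}\Bigr)
\end{equation}
for all integers $E,E'$ with $|E'-E|\leq M/Q$.
\end{theorem}

The next theorem is our precise form of Conjecture~\ref{conj}.

\begin{theorem}[Phase transition]\label{thm:trans}
For every $A\geq2$ and every sufficiently large constant $c$ in \eqref{entropy},
there is a constant $K$ with the following property. Consider any sequence of sets
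$\Sigma\subset\{0,1\}^n$ and $B$-bit couplings with $\log_2|\Sigma|\leq AB$ and
$B/\log n\to\infty$.
\begin{enumerate}
\item W.h.p., $|g(E)-\lambda(E)|\leq\frac1n\max\{\lambda(E),n^K\}$ for all
$E\in\Z$. In particular, every level with $S(E)\geq B+K\log_2n$ is occupied, and
its degeneracy is $(1+O(1/n))\,2^{S(E)-B}$.
\item W.h.p., for all $E$ with $S(E)\leq B-K\log_2n$, at most a fraction $1/n$ of
the configurations in the window of $E$ share their energy with another
configuration.
\item Let $\pi_k(E)$ be the fraction of levels in the window of $E$ that have
degeneracy $k$. For each fixed $k\geq0$,
\[
\sup_{E\in\Z}\Bigl|\pi_k(E)-e^{-\lambda(E)}\frac{\lambda(E)^k}{k!}\Bigr|\to0
\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

By (3), the fraction of occupied levels is $1-\exp(-2^{S(E)-B})+o(1)$. This scaling
function is the same for every model and every energy.

To apply the theorem one only has to estimate $S(E)$. In the remaining results,
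$B$ is an integer and the $X_i$ are uniform on $\{-M,\dots,M\}$, with variance
$\tau^2$. We start with typical energies. Let $\mu$ be the average of $H$ over
$\Sigma$. Let $\delta$ be the Hamming distance between two independent uniform
elements of $\Sigma$, and put $v=\EX\delta/2$. We assume that, for some fixed $a>0$,
\begin{equation}\label{spread}
\varepsilon_n:=\frac{\Var\delta}{v^2}+\frac1v\leq n^{-a},
\qquad \PR(\delta\leq v)\leq e^{-n^a}.
\end{equation}
This holds for the tours and spanning trees of a complete graph, for assignments,
and for the cuts of a connected regular graph; see Section~\ref{sec:typical}.

\begin{theorem}\label{thm:typical}
Fix $A\geq2$ and $\alpha>0$, and let $K$ be as in Theorem~\ref{thm:trans}. Assume
\eqref{spread} and
$A^{-1}\log_2|\Sigma|\leq B\leq\log_2|\Sigma|-(K+1)\log_2n$.
Then w.h.p., uniformly over all integers $E$ with $|E-\mu|\leq\alpha\tau\sqrt v$,
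\[
g(E)=(1+o(1))\frac{|\Sigma|}{\sqrt{2\pi\tau^2v}}\,e^{-(E-\mu)^2/(2\tau^2v)} .
\]
\end{theorem}

For example, in this range of $B$, every integer within a bounded number of
standard deviations of the mean tour length is the length of a tour.

Now take a connected $\Delta$-regular graph with $N$ vertices and $n=N\Delta/2$
edges, where $\Delta$ may depend on $N$. The spin glass energy is
\[
\cH(s)=\sum_{\text{edges }xy}X_{xy}s_xs_y,\qquad s\in\{-1,+1\}^N .
\]
This includes the SK model and the Edwards--Anderson model on a torus of any
dimension. If $\sigma$ is the cut defined by $s$, then
$\cH(s)=\sum X_{xy}-2H(\sigma)$. We therefore call an integer $\cE$
\emph{admissible} if it has the parity of $\sum X_{xy}$. Let $\Omega(\cE)$ be the
number of $s$ with $\cH(s)=\cE$. Put $\ell=\tau\sqrt\Delta$, and define the
thermodynamic entropy of the sample by
\[
\mathfrak s_N(e)=\tfrac1N\log_2|\{s:\cH(s)\leq eN\ell\}| .
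\]

\begin{theorem}\label{thm:glass}
Fix $\kappa>0$, let $B=\lfloor\kappa N\rfloor$, and let $N\to\infty$.
\begin{enumerate}
\item Fix $\eta\in(0,1)$. W.h.p., every admissible $\cE=eN\ell\leq0$ satisfies
\[
(\mathfrak s_N(e-\eta)-\kappa)_+-\eta\leq\tfrac1N\log_2(1+\Omega(\cE))
\leq(\mathfrak s_N(e+\eta)-\kappa)_++\eta .
\]
\item Fix $\alpha\in\mathbb R$, and let $\cE_1<\cE_2$ be the two lowest occupied
levels in $[\alpha\tau\sqrt n,\infty)$. Let $q_{\max}$ be the maximum of
$\frac1N|\sum_xs_xs'_x|$ over all $s,s'$ with $\cH(s)=\cE_1$ and $\cH(s')=\cE_2$.
Then w.h.p.
\[
(1-\kappa)_+-o(1)\leq q_{\max}\leq2\sqrt{(1-\kappa)_+\log2}+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\leavevmode
\begin{enumerate}
\item Positive energies follow by symmetry. Wherever $\mathfrak s_N$ converges to a
continuous function $\mathfrak s$, the phase boundary is the curve
$\kappa=\mathfrak s(e)$. For the SK model, the limit
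$\mathcal P(\beta)=\lim\frac1N\log\sum_se^{-\beta\cH(s)/\ell}$ is given by the Parisi
formula \cite{Tal,CH} and is differentiable \cite{Pan}. By the G\"artner--Ellis
theorem, the boundary is then
$\kappa\log2=\inf_{\beta\geq0}(\mathcal P(\beta)+\beta e)$ for all $e<0$ above the
ground state energy.
\item The quantity $q_{\max}$ is the indicator simulated in \cite{BM}. It tends to
zero exactly when $\kappa\geq1$, as predicted. The upper bound shows that it has no
jump at $\kappa=1$.
\item In Theorem~\ref{thm:local} one may always take $A=n$. Hence \eqref{local} holds
with $Q=n^{C\log n}$ for all $\Sigma$ and all $B$.
\item A margin of order $\log n$ is necessary in Theorem~\ref{thm:trans}(1). Take
$B=\lfloor n/4\rfloor$, and keep each point of the cube independently, with a
probability chosen so that $\lambda$ is of order $\sqrt n$ at typical energies. Given
the couplings, the degeneracies are independent binomial variables. Each of
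exponentially many typical levels is empty with probability $e^{-O(\sqrt n)}$.
\end{enumerate}
\end{remark}

\section{Proof of Theorems~\ref{thm:local} and \ref{thm:trans}}

\subsection{Outline of the Proof}

A second moment estimate bounds the probability that a level is empty by about
$1/\lambda$. Since there are more than $2^B$ levels, this could only reach $S>2B$.
Moreover, at extensive energies the expected density of states need not be close
to the actual one. We proceed instead in three steps.

First we resample the low-order bits of the couplings, using noise whose Fourier
transform has small support. This cuts the spectrum into polynomially many slabs.
Next we show that, in each slab, $g$ is uniformly close to a trigonometric
polynomial of low degree. The error depends on the total population of the slab,
which might a priori be much larger than the population near $E$. The third step
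excludes this. A steep drop in the density of states would have to occur at the
same place in many subsystems. Each subsystem has few such places, and single
couplings move the subsystems relative to each other.

We begin with some reductions. We may assume $A\leq n$. By enlarging $C$, we may
assume that $n$ exceeds an absolute constant. We may assume $M\geq Q$, since
otherwise $E'=E$ in \eqref{local}. Finally we may assume $B\leq3n$. Indeed, the atoms
of $X_i$ are at most $n/M$, so for $B>3n$ all energies are distinct with probability
at least $1-n2^{-n}$. In that case both theorems are immediate, because
$\lambda\leq2^n/(2W+1)\to0$.

Set $J=\lceil\log_2A\rceil+3$, so that
\begin{equation}\label{J}
|\Sigma|^{2^{1-J}}\leq M^{1/4}.
\end{equation}
We write $x\lesssim y$ if $x\leq n^{O(J)}y$, with an absolute implied constant that
does not depend on $C$. We use the scales
\[
L_j=M/n^{11j},\qquad D_j=n^3L_j,\qquad j=1,\dots,J+1 .
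\]
Since $M\geq Q$ and $C$ is chosen last, all $L_j$ exceed any given bound of the form
$n^{O(J)}$.

\subsection{Fourier Representation}\label{sec:fourier}

Fix $j$ and write $L=L_j$, $D=D_j$. Let $Y_1,\dots,Y_n$ be independent with law
\[
p(y)=\frac3{4L}\sinc^4\Bigl(\frac y{2L}\Bigr),\quad y\in\Z,
\qquad\text{where }\sinc x=\frac{\sin\pi x}{\pi x}.
\]
By Poisson summation, $p$ is a probability distribution, $\EX Y_i^2=3L^2/\pi^2$,
and $\EX e^{2\pi i\theta Y_i}=0$ for $1/L\leq|\theta|\leq1/2$. Let $X'$ be a copy of
$X$ independent of $Y$. By \eqref{couplings}, the laws of $X$ and $X'+Y$ differ by at
most $n^2L/M\leq n^{-2}$ in total variation. At this cost we take $X=X'+Y$. Outside
an event of probability $2n^{-2}$,
\begin{equation}\label{good}
\sum_i|X_i'|\leq n^4M,\qquad\sum_i|Y_i|\leq D .
\end{equation}

Choose a prime $P\in[10D,20D]$. For $z\in D\Z$ define the \emph{slab}
\[
\Lambda_z=\Bigl\{\sigma\in\Sigma:\Bigl|\sum_i\sigma_iX_i'-z\Bigr|\leq3D\Bigr\}.
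\]
The first bound in \eqref{good} leaves at most $n^{11J+13}$ nonempty slabs. The
second implies
\begin{equation}\label{slab}
\begin{aligned}
g(E)&=|\{\sigma\in\Lambda_z:H(\sigma)\equiv E\bmod P\}|&&\text{if }|E-z|\leq2D,\\
|\Lambda_z|&\leq Z(E,5D)&&\text{if }|E-z|\leq D .
\end{aligned}
\end{equation}
When studying an energy $E$, we always use the slab with $z$ closest to $E$.

After conditioning on $X'$ we are in the following \emph{cyclic model}. A
deterministic set $\Lambda\subset\{0,1\}^n$ is given, and the energy
$h(\sigma)\in\Z_P$ is $\sum_i\sigma_iY_i$ plus a deterministic function of $\sigma$.
Suppose that an estimate in the cyclic model fails with probability at most
\begin{equation}\label{fail}
n^{-11J-15}.
\end{equation}
Then it holds for all slabs together, and its consequences through \eqref{slab} hold
for the original couplings with probability at least $1-4n^{-2}$.

We represent frequencies $m\in\Z_P$ by integers with $|m|<P/2$, and write
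$\omega=e^{2\pi i/P}$ and $\hat f(m)=\sum_xf(x)\omega^{mx}$. From now on $p$ denotes the
law of $Y_i$ modulo $P$. Then $\hat p(m)=0$ for $|m|\geq P/L$, and $P/L\leq20n^3$.
Fourier inversion gives
\begin{equation}\label{atom}
\max_xp(x)\leq3/L .
\end{equation}
Put $d=n^4$ and $\Theta(x)=P^{-1}\sum_{|m|\leq d}\omega^{mx}$, and define
\[
g_\Lambda(x)=|\{\sigma\in\Lambda:h(\sigma)=x\}|,\qquad
T_\Lambda=g_\Lambda*\Theta,\qquad F_\Lambda=g_\Lambda-T_\Lambda .
\]
The function $T_\Lambda$ is a real trigonometric polynomial of degree at most $d$.
Since $|\hat g_\Lambda|\leq|\Lambda|$,
\begin{equation}\label{lip}
|T_\Lambda'|\leq2\pi d(d+1)|\Lambda|/P^2\leq n^2|\Lambda|/L^2 .
\end{equation}
The Fourier transforms of $p$ and $F_\Lambda$ have disjoint supports, so
\begin{equation}\label{kill}
p*F_\Lambda=0,\qquad\sum_xF_\Lambda(x)=0 .
\end{equation}

Sums over intervals $I\subset\Z_P$ are easy to control. Summing a geometric series
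gives $|\sum_{x\in I}f(x)|\leq\sum_m|\hat f(m)|/(1+|m|)$. As $P\leq2^{3n}$, any random
function $f$ therefore satisfies
\begin{equation}\label{intervals}
\EX\max_I\Bigl|\sum_{x\in I}f(x)\Bigr|\leq5n\max_m\bigl(\EX|\hat f(m)|^2\bigr)^{1/2}.
\end{equation}
For $|m|>d$, each off-diagonal term of $\EX|\hat g_\Lambda(m)|^2$ contains a factor
$\hat p(\pm m)=0$. Hence
\begin{equation}\label{Fint}
\EX\max_I\Bigl|\sum_{x\in I}F_\Lambda(x)\Bigr|\leq5n\sqrt{|\Lambda|}.
\end{equation}

\subsection{Single Levels}

For a single level we need to improve \eqref{Fint} by a factor $\sqrt L$. We use an
exponential potential which factorizes under a random shift. This idea is used for
linear hashing in \cite{JKZ}, and its analog for uncovered points goes back to
\cite{ER}. Here we split $\Lambda$ along a coordinate and take logarithms before
iterating. Identity \eqref{kill} takes the place of a uniform shift.

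\begin{lemma}\label{lem:single}
In the cyclic model,
$\EX\max_x|F_\Lambda(x)|\leq5n\bigl(1+\sqrt{|\Lambda|/L}\bigr)$.
\end{lemma}

\begin{proof}
Fix $t\in[-1,1]$ and put
\[
G_\Lambda=e^{tF_\Lambda}-1-tF_\Lambda\geq0,\qquad
\Phi_\Lambda=1+\frac3L\sum_xG_\Lambda(x)=1+\frac3L\sum_x\bigl(e^{tF_\Lambda(x)}-1\bigr).
\]
We prove by induction on $|\Lambda|$ that
\begin{equation}\label{potential}
\EX\log\Phi_\Lambda\leq3t^2|\Lambda|/L .
\end{equation}
If $|\Lambda|=1$, Parseval's identity gives $\sum_xF_\Lambda(x)^2\leq1$. Then
$G_\Lambda\leq t^2F_\Lambda^2$, and \eqref{potential} follows.

If $|\Lambda|\geq2$, choose $i$ so that both sets
$\Lambda_s=\{\sigma\in\Lambda:\sigma_i=s\}$, $s=0,1$, are nonempty. Write $F_s,G_s,\Phi_s$
for the corresponding quantities, and let $u_s=e^{tF_s}-1=G_s+tF_s$. Since
$F_\Lambda=F_0+F_1$,
\[
e^{tF_\Lambda}-1=u_0+u_1+u_0u_1 .
\]
Let $\EX_i$ denote the average over $Y_i$ alone. The function $u_0$ does not depend
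on $Y_i$, while $u_1(x)=\tilde u_1(x-Y_i)$, where a tilde means that $Y_i$ is set to
zero. In particular $\Phi_0$ and $\Phi_1$ do not depend on $Y_i$. Using \eqref{kill}, the
symmetry of $p$, and then \eqref{atom}, we get
\[
\EX_i\sum_xu_0u_1=\sum_xu_0\,(p*\tilde u_1)=\sum_xG_0\,(p*\tilde G_1)
\leq\frac3L\Bigl(\sum_xG_0\Bigr)\Bigl(\sum_xG_1\Bigr).
\]
Thus $\EX_i\Phi_\Lambda\leq\Phi_0\Phi_1$. By Jensen's inequality,
$\EX\log\Phi_\Lambda\leq\EX\log\Phi_0+\EX\log\Phi_1$, which proves \eqref{potential}.

Since $e^y\leq2(e^y-y)$ for all real $y$, we have
$e^{tF_\Lambda(x)}\leq2(1+G_\Lambda(x))\leq2L\Phi_\Lambda$ for every $x$. Therefore
$\EX\max_xtF_\Lambda(x)\leq\log(2L)+3t^2|\Lambda|/L$. The maximum is nonnegative by
\eqref{kill}, so we may add the bounds for $t$ and $-t$. The choice
$t=\min\{1,\sqrt{L/|\Lambda|}\}$ finishes the proof, because $2\log(2L)+6\leq5n$.
\end{proof}

\subsection{Neighboring Windows}

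We now show that the density of states has no steep drops. Moving two groups of
configurations against each other by means of one coupling is a device familiar
from isolation arguments; see \cite{BV}. Put
\[
r=11J+21,\qquad R=2^{r+2}n\lesssim1 .
\]

\begin{lemma}\label{lem:drop}
In the cyclic model, fix an integer $1\leq w\leq L$ and let
$Z_\Lambda(x)=\sum_{|y|\leq w}g_\Lambda(x+y)$. With probability at least $1-n^{6-r}$,
\begin{equation}\label{drop}
Z_\Lambda(x')\leq R\bigl(Z_\Lambda(x)+n^{4r}\sqrt{|\Lambda|}\bigr)
\end{equation}
for all $x,x'\in\Z_P$ at distance at most $\rho=L/n^7$.
\end{lemma}

\begin{proof}
Assume $\Lambda\neq\emptyset$ and put $b=n^{4r}\sqrt{|\Lambda|}$. A \emph{scheme} consists of
distinct coordinates $i_1,\dots,i_r$ and bits $s_1,\dots,s_r$. It divides $\Lambda$ into
$r+1$ parts. For $k\leq r$, the part $\Lambda^k$ contains those $\sigma$ for which $k$ is
the first index with $\sigma_{i_k}\neq s_k$. The part $\Lambda^{r+1}$ contains the rest.
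There are at most $(2n)^r$ schemes. Let $U_k(x)=\sum_{|y|\leq w}T_{\Lambda^k}(x+y)$. By
\eqref{Fint} and Markov's inequality, outside an event of probability
$(r+1)(2n)^r\,5n^{1-4r}\leq n^{-r}$,
\begin{equation}\label{approx}
\max_x|Z_{\Lambda^k}(x)-U_k(x)|\leq b\quad\text{for all schemes and all }k .
\end{equation}

Fix a scheme and a threshold $\gamma\in\{2,4,\dots,2^n\}$. Let $\cC_k$ be the set of
$y\in\Z_P$ such that exactly one of $U_k(y)$ and $U_k(y+1)$ is at least $\gamma$. A
nonzero trigonometric polynomial of degree at most $d$ has at most $2d$ zeros in a
period, so $|\cC_k|\leq4d$. We speak of a \emph{coincidence} if some point of
$\cC_{r+1}$ is within distance $\rho$ of each of $\cC_1,\dots,\cC_r$.

To bound the probability of a coincidence, write
\[
\cC_k=\tilde\cC_k+\sum_{l<k}s_lY_{i_l}+(1-s_k)Y_{i_k}\quad(k\leq r),\qquad
\cC_{r+1}=\tilde\cC_{r+1}+\sum_{l\leq r}s_lY_{i_l}.
\]
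Here $\tilde\cC_k$ does not depend on $Y_{i_1},\dots,Y_{i_k}$, and $\tilde\cC_{r+1}$ depends
on none of the $Y_{i_l}$. Condition on the variables outside the scheme, and fix one
of the at most $4d$ points $y\in\tilde\cC_{r+1}$. The $k$th requirement is
\[
(2s_k-1)Y_{i_k}\in\tilde\cC_k-y-\sum_{l>k}s_lY_{i_l}+[-\rho,\rho].
\]
The set on the right is determined by $Y_{i_{k+1}},\dots,Y_{i_r}$ and has at most
$12d\rho$ points. Reveal the variables in the order $Y_{i_r},\dots,Y_{i_1}$. By
\eqref{atom}, each requirement has conditional probability at most $36n^{-3}$. The
probability of a coincidence for some scheme and some threshold is thus at most
\[
n\cdot(2n)^r\cdot4d\cdot(36n^{-3})^r\leq4n^{5-r}.
\]

It remains to show that if \eqref{approx} holds and \eqref{drop} fails for some $x,x'$,
then there is a coincidence. Let $\cA_0$ be the set of configurations counted by
$Z_\Lambda(x')$, so that $|\cA_0|>R$. Suppose that $k\leq r$ and that $\cA_{k-1}$ has been
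defined, with $|\cA_{k-1}|\geq2^{1-k}|\cA_0|\geq2$. At most one element of $\cA_{k-1}$
equals its coordinatewise majority vector, with ties broken arbitrarily. Hence there
is a coordinate $i_k$ in which at least $|\cA_{k-1}|/(2n)$ elements differ from the
majority value $s_k$. Let $\cA_k=\{\sigma\in\cA_{k-1}:\sigma_{i_k}=s_k\}$.

The coordinates chosen in this way are distinct, so we obtain a scheme. All its parts
satisfy
\[
Z_{\Lambda^k}(x')\geq\frac{|\cA_0|}{2^rn}>4(Z_\Lambda(x)+b),\qquad
Z_{\Lambda^k}(x)\leq Z_\Lambda(x).
\]
Choose a power of two $\gamma$ with $Z_\Lambda(x)+b<\gamma\leq2(Z_\Lambda(x)+b)$. Then
$2\leq\gamma\leq2^n$, and \eqref{approx} gives $U_k(x)<\gamma\leq U_k(x')$ for all $k\leq r+1$.
Every $\cC_k$ therefore meets the short arc between $x$ and $x'$, which is a
coincidence.
\end{proof}

Next we iterate Lemma~\ref{lem:drop} over the scales. For the rest of this section,
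$L=L_{J+1}$, $D=D_{J+1}$ and
\[
\nu(E)=Z(E,5D)/L .
\]

\begin{lemma}\label{lem:doubling}
Fix an integer $1\leq w\leq L$. With probability at least $1-4Jn^{-2}$,
\begin{equation}\label{doubling}
\nu(E)\leq24Rn^3\,\frac{Z(E,w)}{2w+1}+n^{O(J)}\Bigl(\frac Mw\Bigr)^3M^{-3/4}
\quad\text{for all }E\in\Z.
\end{equation}
\end{lemma}

\begin{proof}
The failure probability in Lemma~\ref{lem:drop} is \eqref{fail}. With the stated
probability we therefore have, for all $j\leq J$ and all $E,E'$ with
$|E'-E|\leq L_j/n^7$,
\[
Z(E',w)\leq R\bigl(Z(E,w)+n^{4r}\sqrt{Z(E,5D_j)}\bigr).
\]
Fix $E$, and write $Z=Z(E,w)$ and $a_j=Z(E,5D_j)$. Note that $5D_{j+1}\leq L_j/n^7$.
Covering the range counted by $a_{j+1}$ with intervals of $2w+1$ levels, we get
\begin{equation}\label{recursion}
a_{j+1}\leq\frac{12RD_{j+1}}{2w+1}\bigl(Z+n^{4r}\sqrt{a_j}\bigr),\qquad j\leq J.
\end{equation}
In particular $a_{j+1}\leq V(Z+\sqrt{a_j})$ for some $V$ with $1\leq V\lesssim M/w$. Since
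$a_1\leq|\Sigma|$ and $\sqrt Z\leq Z$, induction gives
$a_j\leq4V^2(Z+|\Sigma|^{2^{1-j}})$. By \eqref{J},
\[
n^{4r}\sqrt{a_J}\leq2Vn^{4r}\bigl(\sqrt Z+M^{1/8}\bigr)\leq Z+3V^2n^{8r}M^{1/4}.
\]
Insert this into \eqref{recursion} with $j=J$ and divide by $L$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:local}}

Apply Lemma~\ref{lem:single} and Markov's inequality to the slabs at the last scale,
and use \eqref{slab} and \eqref{lip}. We find $Q_1\lesssim1$ such that, with probability
at least $1-4n^{-2}$,
\begin{equation}\label{almost}
|g(E')-g(E)|\leq Q_1\bigl(1+\sqrt{\nu(E)}\bigr)+n^2\nu(E)\frac{|E'-E|}L
\quad\text{whenever }|E'-E|\leq D .
\end{equation}
The factor $24Rn^3$ in \eqref{doubling} does not depend on $w$, so we can choose
$w=\lfloor L/(Rn^6)\rfloor$. Averaging \eqref{almost} over $|E'-E|\leq w$ gives
\[
\frac{Z(E,w)}{2w+1}\leq g(E)+Q_1\bigl(1+\sqrt{\nu(E)}\bigr)+\frac{\nu(E)}{Rn^4}.
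\]
Substitute this into \eqref{doubling}, where now $M/w\lesssim1$. The term $24\nu(E)/n$
is absorbed into the left side, leaving $\nu(E)\lesssim1+g(E)+\sqrt{\nu(E)}$. Hence
$\nu(E)\lesssim1+g(E)$, and \eqref{almost} implies \eqref{local}. The total failure
probability is at most $4(J+1)n^{-2}\leq1/n$. \qed

\subsubsection{Proof of Theorem~\ref{thm:trans}, parts (1) and (2)}

Now $A$ is fixed and $n=M^{o(1)}$. Take $c$ so large that $W\leq L/(Rn^7)$.
Lemma~\ref{lem:doubling} with $w=W$ shows that w.h.p., for all $E$,
\begin{equation}\label{nulambda}
\nu(E)\leq24Rn^3\lambda(E)+M^{-2/3},\qquad
n^2\nu(E)\frac WL\leq\frac{24\lambda(E)}{n^2}+M^{-2/3}.
\end{equation}
Averaging \eqref{almost} over the window gives
$|g-\lambda|\leq24\lambda/n^2+n^{O(1)}(1+\sqrt\lambda)$. This proves (1) for large $K$.

In the cyclic model, \eqref{atom} bounds the expected number of ordered pairs
$\sigma\neq\sigma'$ with $h(\sigma)=h(\sigma')$ by $3|\Lambda|^2/L$. So w.h.p., for all $E$, the
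number of configurations in the window of $E$ that share their energy is
\[
\lesssim L\nu(E)^2\lesssim M\lambda(E)^2+M^{-1/3}.
\]
This number is an integer and $n^{O(1)}M^{-1/3}\to0$. It is therefore
$\lesssim M\lambda(E)^2\leq n^c\lambda(E)Z(E,W)$, which proves (2) for large $K$. \qed

\subsection{Higher Moments}

In the critical window we compute factorial moments. As in \cite{BCP,BCMN1}, we
classify tuples of configurations by their rank. Since $\Sigma$ is arbitrary, we need
a general bound on the number of linear relations. It is a small variant of a theorem
of Kane and Tao \cite{KT}, with the same proof.

\begin{lemma}\label{lem:triple}
Let $a_1,a_2,a_3$ be nonzero reals, let $y\in\mathbb R^n$, and let
$\cA_1,\cA_2,\cA_3\subset\{0,1\}^n$. The equation $\sum_ja_j\sigma^j=y$ has at most
$(|\cA_1||\cA_2||\cA_3|)^{7/12}$ solutions with $\sigma^j\in\cA_j$.
\end{lemma}

\begin{proof}
Complementing some of the $\sigma^j$, we may assume that all $a_j>0$. We use induction
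on $n$, the case $n=0$ being trivial. The possible patterns of last coordinates form
an antichain $\mathcal T\subset\{0,1\}^3$. Let $f_j(s)$ be the fraction of $\cA_j$ with last
coordinate $s$. It suffices to show that
$\sum_{s\in\mathcal T}\prod_jf_j(s_j)^{7/12}\leq1$.

If $\mathcal T$ lies in a pair of complementary patterns, this follows from H\"older's
inequality. Otherwise all its patterns have weight one, or all have weight two. Then
it follows from inequality (4) of \cite{KT}, which states that for $x,y,z\in[0,1]$,
\[
(xy(1-z))^\theta+(yz(1-x))^\theta+(zx(1-y))^\theta\leq1,\qquad
\theta=\frac{\log3}{\log(27/4)}<\frac7{12}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moments}
Fix $k\geq1$, and write $(x)_k=x(x-1)\cdots(x-k+1)$. In the cyclic model with
$n=P^{o(1)}$ and $|\Lambda|\leq P^{1+o(1)}$,
\[
\EX\max_I\Bigl|\sum_{x\in I}\bigl((g_\Lambda(x))_k-T_\Lambda(x)^k\bigr)\Bigr|\leq P^{7/8+o(1)} .
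\]
\end{lemma}

\begin{proof}
Let $T^{(k)}(x)=\sum\prod_{j}\Theta(x-h(\sigma^j))$, summed over sequences of $k$ distinct
elements of $\Lambda$. It differs from $T_\Lambda(x)^k$ by at most
$k^2|\Lambda|^{k-1}(3d/P)^k\leq P^{-1+o(1)}$. For $f=(g_\Lambda)_k-T^{(k)}$ we have
\[
\hat f(m_0)=P^{1-k}\sum_{\sigma^1,\dots,\sigma^k\text{ distinct}}\;
\sum_{\substack{m_1+\dots+m_k=m_0\\ \max_j|m_j|>d}}\omega^{\sum_jm_jh(\sigma^j)} .
\]
By \eqref{intervals}, it suffices to prove $\EX|\hat f(m_0)|^2\leq P^{7/4+o(1)}$ uniformly
in $m_0$.

Expanding the square gives a sum over $\sigma^1,\dots,\sigma^{2k}$, distinct within each
half, and over row vectors $m\in\Z_P^{2k}$. Let $\mathbf A$ be the matrix with rows
$(1,\sigma^j)$. Each term is at most $P^{2-2k}$ in modulus, and it vanishes unless
\begin{equation}\label{system}
m_1+\dots+m_k=m_0,\qquad\max_j|m_j|>d,\qquad\|m\mathbf A\bmod P\|_\infty\leq20n^3 .
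\end{equation}
Let $2k-u$ be the rank of $\mathbf A$. It is the same over $\mathbb Q$ and over $\Z_P$,
because all minors are at most $(2k)!<P$ in modulus. The vector $m\mathbf A$ is
determined by $2k-u$ of its entries, so \eqref{system} has at most $P^{u+o(1)}$ solutions.
Over any field, a subspace of dimension $s$ contains at most $2^s$ zero-one vectors.
So there are $O(|\Lambda|^{2k-u})$ tuples of rank $2k-u$. This gives at most $P^{2k+o(1)}$
terms, and we must save a factor $P^{1/4}$. There are three cases.

\emph{Case 1: $u=0$.} Suppose that the columns of $\mathbf A$ generate $\Z^{2k}$. There are
at most $2^{2k}$ distinct columns, so each unit vector is an integer combination of
them with coefficients bounded in terms of $k$. Then \eqref{system} forces
$\max_j|m_j|=O(n^3)<d$, and there is no solution. Otherwise some prime $q\leq(2k)!$
divides all maximal minors. The rank modulo $q$ is then less than $2k$, and there are
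only $O(|\Lambda|^{2k-1})$ such tuples.

\emph{Case 2: two rows are equal.} They lie in different halves. Hence the form
$m_1+\dots+m_k$ does not vanish on the left kernel of $\mathbf A$, and the first condition
in \eqref{system} saves a factor $P$.

\emph{Case 3: $u\geq1$ and the rows are distinct.} Choose a basis among the rows, and
one further row. Its expansion involves at least two basis rows, since all rows
begin with $1$. By Cramer's rule there are $O(1)$ possible coefficient vectors. Fix
the other $2k-u-2$ basis rows and apply Lemma~\ref{lem:triple} to these three rows.
This leaves $O(|\Lambda|^{2k-u-1/4})$ tuples.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:trans}, part (3)}

If $\lambda(E)>n^K$ and $K$ is large, then part (1), \eqref{almost} and \eqref{nulambda} give
$g\geq\lambda(E)/2$ throughout the window, and the claim follows.

If $\lambda(E)\leq n^K$, the slab of $E$ has at most $n^{O(1)}P$ elements, by
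\eqref{nulambda}. Apply Lemma~\ref{lem:moments} to all slabs of such a size. There are
polynomially many, and $W=P^{1-o(1)}$. So for fixed $j$, w.h.p.\ the window averages of
$(g)_j$ and $T_\Lambda^j$ differ by $o(1)$, uniformly in $E$. By \eqref{lip} and
\eqref{nulambda}, $T_\Lambda$ varies by $o(1+\lambda(E))$ in the window. The case $j=1$ shows that
its average is $\lambda(E)+o(1)$. Thus
\[
\sum_{k}(k)_j\,\pi_k(E)=\lambda(E)^j+o\bigl(1+\lambda(E)^j\bigr)
\]
uniformly in $E$. Along any sequence with $\lambda(E)$ convergent, the method of moments
gives the Poisson limit. Along any sequence with $\lambda(E)\to\infty$, the cases $j=1,2$
and Chebyshev's inequality give $\pi_k(E)\to0$. This proves (3). \qed

\section{Proof of Theorems~\ref{thm:typical} and \ref{thm:glass}}

\subsection{Typical Energies}\label{sec:typical}

Let $\phi$ be the standard normal density. Theorem~\ref{thm:typical} follows at once
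from Theorem~\ref{thm:trans}(1) and the next lemma. Note that \eqref{spread} implies
$\log|\Sigma|\geq n^a$, so that $B/\log n\to\infty$.

\begin{lemma}\label{lem:clt}
Assume \eqref{spread}, $B=O(n)$ and $Mn^{-O(1)}\leq W\leq M$. Then
\[
\EX\sup_{E\in\Z}\Bigl|\frac{\tau\sqrt v}{|\Sigma|}\lambda(E)
-\phi\Bigl(\frac{E-\mu}{\tau\sqrt v}\Bigr)\Bigr|^2=O(\varepsilon_n\log^6n).
\]
\end{lemma}

\begin{proof}
Let $\chi(\theta)=|\Sigma|^{-1}\sum_\sigma e^{i\theta(H(\sigma)-\mu)}$ and
$b(\theta)=(2W+1)^{-1}\sum_{|x|\leq W}e^{i\theta x}$. Then
\[
\frac{\lambda(E)}{|\Sigma|}=\frac1{2\pi}\int_{-\pi}^\pi\chi(\theta)b(\theta)e^{-i\theta(E-\mu)}\,d\theta .
\]
Put $t=\theta\tau\sqrt v$. Let $\psi$ be the characteristic function of $X_1$, so that
$\EX|\chi(\theta)|^2=\EX\psi(\theta)^\delta$. On $[-\pi,\pi]$ we have
$|\psi(\theta)|\leq\exp(-c_1\min\{\theta^2M^2,1\})$ for an absolute $c_1>0$. For $|t|\geq\log n$,
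\eqref{spread} therefore makes $\EX|\chi|^2$ smaller than any power of $1/n$. Since
$|b(\theta)|\leq\pi/(W|\theta|)$ and $\log M=O(n)$, this range is negligible by Minkowski's
inequality.

For $|t|\leq\log n$ we have $b=1+O(t^2/v)$, and
$\log\psi(\theta y)=-\frac{t^2y^2}{2v}(1+O(t^2/v))$ for $|y|\leq1$. Hence
\[
\EX|\chi|^2=\EX e^{-t^2\delta/(2v)}+O(t^2/v),\qquad
\EX\chi=\EX e^{-t^2\bar\delta/(2v)}+O(t^2/v),
\]
where $\bar\delta=\|\sigma-\EX\sigma\|_2^2=\EX[\delta\mid\sigma]-v$ for uniform $\sigma\in\Sigma$. This
variable has mean $v$ and variance at most $\Var\delta$. Expanding both exponentials to
second order about their means gives
$\EX|\chi-e^{-t^2/2}|^2=O((1+t^4)\varepsilon_n)$. Another application of Minkowski's
inequality proves the lemma.
\end{proof}

Let us check \eqref{spread} in the examples. A tour, spanning tree or assignment of
order $N$ has $k\in\{N-1,N\}$ edges. A uniformly random one contains $j$ given edges
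with probability at most $(C_1/N)^j$, for a constant $C_1$. For tours and assignments
this is a direct count, and for trees it follows from the negative correlation of
edges. Two independent samples thus share at least $j$ edges with probability at
most $C_1^j/j!$. Since $\delta=2(k-|\sigma\cap\sigma'|)$, condition \eqref{spread} follows.

For cuts we need slightly more. Let $I$ be a set containing a fixed positive fraction
of the vertices, and fix the spins $s^\circ$ outside $I$. Let $\cH_0(s^\circ)$ be the energy
of the edges that avoid $I$. As the spins in $I$ vary, the cut restricted to the
$n'\geq|I|\Delta/2$ edges meeting $I$ runs through a family
$\Sigma(s^\circ)\subset\{0,1\}^{n'}$. By connectivity, this parametrization is one-to-one, or
two-to-one if $I$ contains all vertices. Each coordinate has mean $1/2$. In terms of
the quantities $H,\mu,v$ of this family,
\[
\cH-\cH_0(s^\circ)=-2(H-\mu),\qquad v=n'/4\geq|I|\Delta/8 .
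\]
The distance $\delta$ is the number of edges cut by a uniform random subset of $I$, and
each vertex changes it by at most $\Delta$. The bounded differences inequalities give
$\Var\delta\leq|I|\Delta^2$ and $\PR(\delta\leq v)\leq e^{-|I|/32}$. So $\Sigma(s^\circ)$ satisfies
\eqref{spread}, with $\varepsilon_{n'}=O(1/N)$ uniformly in $s^\circ$.

\subsection{Extensive Energies}

We prove Theorem~\ref{thm:glass}(1). Let $Z^*(\cE)$ be the number of $s$ with
$|\cH(s)-\cE|\leq2W$. By Theorem~\ref{thm:trans}(1), w.h.p.
\[
\log_2(1+\Omega(\cE))=\bigl(\log_2Z^*(\cE)-\kappa N\bigr)_++O(\log N)
\]
for all admissible $\cE$. The upper bound follows. For the lower bound it suffices to
show that w.h.p., for all admissible $\cE=eN\ell\leq0$,
\begin{equation}\label{goal}
Z^*(\cE)\geq\frac1{2N^2}\,2^{N(\mathfrak s_N(e-\eta)-\zeta)},\qquad\zeta=\eta^2/16 .
\end{equation}

Fix a set $I$ of $\lfloor\zeta N\rfloor$ vertices. Since $M^2\leq3\tau^2$, Hoeffding's
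inequality and a union bound over $s$ show that w.h.p.
\[
\max_s|\cH(s)|\leq3N\ell,\qquad\max_s|\cH(s)-\cH_0(s^\circ)|\leq3\sqrt\zeta N\ell=\tfrac34\eta N\ell .
\]
In particular we may assume $e\geq-3$. For $1\leq j\leq3\sqrt N+2$ let
\[
\cA_j=\{s^\circ:\cH_0(s^\circ)\leq-j\sqrt N\ell\},
\]
and let $\partial\cA_j$ consist of those elements of $\cA_j$ that can leave it by one spin
flip. These sets depend only on the couplings that avoid $I$.

The function $\cH_0$ has average zero and is at most $nM\leq N^{3/2}\ell$. So the complement
of $\cA_j$ has density at least $1/(N+1)$. By the Poincar\'e inequality on the cube, a
set $\cA$ whose complement has density $y$ has at least $2y|\cA|$ boundary edges. Hence
$|\partial\cA_j|\geq|\cA_j|/N^2$.

Call $s^\circ$ \emph{good} if, for every admissible $\cE$ within $6\sqrt N\ell$ of
$\cH_0(s^\circ)$, it has an extension $s$ with $|\cH(s)-\cE|\leq2W$. For the family
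$\Sigma(s^\circ)$, this range is a bounded number of standard deviations. By
Lemma~\ref{lem:clt}, conditionally on the couplings that avoid $I$, each $s^\circ$ fails to
be good with probability $O(N^{-1}\log^6N)$. There are $O(\sqrt N)$ values of $j$. By
Markov's inequality, w.h.p.\ at least half of every $\partial\cA_j$ is good.

Given $\cE$, choose $j$ with $\sqrt N\ell\leq\cE+j\sqrt N\ell\leq2\sqrt N\ell$. Every $s$ with
$\cH(s)\leq(e-\eta)N\ell$ restricts to an element of $\cA_j$, so
$|\cA_j|\geq2^{N(\mathfrak s_N(e-\eta)-\zeta)}$. A spin flip changes $\cH_0$ by at most
$2\Delta M\leq4\sqrt N\ell$. Hence $|\cH_0-\cE|\leq6\sqrt N\ell$ on $\partial\cA_j$, and each good
element of $\partial\cA_j$ contributes to $Z^*(\cE)$. This proves \eqref{goal}. \qed

\subsection{Overlap Estimates}

We prove Theorem~\ref{thm:glass}(2). Fix a small $\epsilon>0$ and put
$\cE_0=\alpha\tau\sqrt n$. We first show that w.h.p.
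\begin{equation}\label{range}
\cE_2\leq\cE_0+U,\qquad U=2^{((\kappa-1)_++2\epsilon)N}.
\end{equation}
For $\kappa<1$, Theorem~\ref{thm:typical} even gives $\cE_2\leq\cE_0+4$. For $\kappa\geq1$, let
$b=B-\lfloor(1-\epsilon)N\rfloor$. The couplings $\lfloor2^{-b}X_{xy}\rfloor$ are jointly within
total variation distance $o(1)$ of uniform couplings on $\{-2^{B-b},\dots,2^{B-b}\}$. By
Theorem~\ref{thm:typical}, they fill all typical admissible levels. Their energies,
multiplied by $2^b$, differ from the true ones by at most $n2^b$. This proves
\eqref{range}.

If the vectors $(s_xs_y)$ and $(s'_xs'_y)$, indexed by the edges, are neither equal nor
opposite, they have a nonzero $2\times2$ minor. Then $\cH(s)$ and $\cH(s')$ take two
prescribed values with probability at most $M^{-2}$. Equal vectors have equal energies.
If the vectors are opposite, then $(s_xs'_x)$ is a proper two-coloring of a regular
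graph, and the overlap is zero. For $q>0$, the expected number of pairs with absolute
overlap at least $q$ and distinct energies in $[\cE_0,\cE_0+U]$ is therefore at most
\[
2\cdot4^Ne^{-q^2N/2}(U+1)^2M^{-2}.
\]
This tends to zero if $q^2>4((1-\kappa)_++2\epsilon)\log2$, which gives the upper bound.

For the lower bound, let $\kappa+\epsilon<1$. Take $|I|=\lfloor(\kappa+\epsilon)N\rfloor$ and let
$s^\circ$ be identically $+1$. The variable $\cH_0(s^\circ)/(\tau\sqrt n)$ is bounded in
probability. By Theorem~\ref{thm:typical} for $\Sigma(s^\circ)$, w.h.p.\ each of $\cE_1,\cE_2$ is
attained by at least $2^{|I|}/(Mn)$ extensions of $s^\circ$.

Now count pairs of extensions with distinct energies in $[\cE_0,\cE_0+4]$ and with
$\sum_{x\in I}s_xs'_x\leq-\epsilon N$. Their expected number is
\[
O\bigl(4^{|I|}e^{-\epsilon^2N/2}M^{-2}+2^{|I|}M^{-1}\bigr)=o\bigl(4^{|I|}(Mn)^{-2}\bigr),
\]
where the second term accounts for opposite vectors. So w.h.p.\ some pair with
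energies $\cE_1,\cE_2$ has overlap at least $1-\kappa-2\epsilon$. \qed

\section{Generalizations and open problems}

\subsection{Couplings in a Finite Group}

Let the $X_i$ be independent and uniform in a finite abelian group $\Gamma$. Let
$\Sigma\subset\{0,1\}^n$ be arbitrary, and put $\lambda=|\Sigma|/|\Gamma|$. For
$\Phi=|\Gamma|^{-1}\sum_xe^{tg(x)}$, the splitting used in Lemma~\ref{lem:single} gives
$\EX_i\Phi=\Phi_0\Phi_1$. A single configuration has $\Phi=1+(e^t-1)/|\Gamma|$. Hence
$\EX\log\Phi\leq\lambda(e^t-1)$ for all real $t$, and optimizing over $|t|\leq1$ yields
\[
\EX\max_{x\in\Gamma}|g(x)-\lambda|=O\bigl(\sqrt{\lambda\log|\Gamma|}+\log|\Gamma|\bigr).
\]
In particular, if $n-\log_2|\Gamma|-\log_2\log|\Gamma|\to\infty$, then w.h.p.\ every element of
$\Gamma$ is a subset sum in $(1+o(1))2^n/|\Gamma|$ ways. The theorem of \cite{EH} needs an
excess over $\log_2|\Gamma|$ of order $\log|\Gamma|\,\log\log\log|\Gamma|/\log\log|\Gamma|$.

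\subsection{Finer Properties of the Transition}

Several questions are not settled by our arguments. For independent energies, the
last empty level disappears at $S-B=\log_2B+O(1)$. We do not know whether the margin
$K\log_2n$ can be reduced to this value for every $\Sigma$. We also do not know whether
$Q$ in Theorem~\ref{thm:local} can be a fixed power of $n$ when $\log|\Sigma|/B$ is
unbounded. Theorem~\ref{thm:trans} concerns degeneracies, and it does not describe the
spacings between occupied levels deep in the sparse phase. Finally, it would be
interesting to find the limit of $q_{\max}$ for $\kappa<1$, which may depend on the graph.

\begin{thebibliography}{99}

\bibitem{BM} H.~Bauke and S.~Mertens, \emph{Universality in the level statistics of
disordered systems}, Phys. Rev. E \textbf{70} (2004), 025102(R).

\bibitem{BV} R.~Beier and B.~V\"ocking, \emph{Typical properties of winners and losers
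in discrete optimization}, SIAM J. Comput. \textbf{35} (2006), 855--881.

\bibitem{BCMN1} C.~Borgs, J.~Chayes, S.~Mertens and C.~Nair, \emph{Proof of the local
REM conjecture for number partitioning I: Constant energy scales}, Random Structures
Algorithms \textbf{34} (2009), 217--240.

\bibitem{BCMN2} C.~Borgs, J.~Chayes, S.~Mertens and C.~Nair, \emph{Proof of the local
REM conjecture for number partitioning II: Growing energy scales}, Random Structures
Algorithms \textbf{34} (2009), 241--284.

\bibitem{BCMP} C.~Borgs, J.~Chayes, S.~Mertens and B.~Pittel, \emph{Phase diagram for
the constrained integer partitioning problem}, Random Structures Algorithms
\textbf{24} (2004), 315--380.

\bibitem{BCP} C.~Borgs, J.~Chayes and B.~Pittel, \emph{Phase transition and finite-size
scaling for the integer partitioning problem}, Random Structures Algorithms
\textbf{19} (2001), 247--288.

\bibitem{BK} A.~Bovier and I.~Kurkova, \emph{Local energy statistics in disordered
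systems: a proof of the local REM conjecture}, Comm. Math. Phys. \textbf{263} (2006),
513--533.

\bibitem{CH} P.~Carmona and Y.~Hu, \emph{Universality in Sherrington--Kirkpatrick's spin
glass model}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{42} (2006), 215--222.

\bibitem{CF} F.~Concetti and S.~Franchini, \emph{REM universality for linear random
energy}, arXiv:2604.06122.

\bibitem{DD} M.~Dhar and Z.~Dvir, \emph{Linear hashing with $\ell_\infty$ guarantees and
two-sided Kakeya bounds}, Proc. 63rd IEEE FOCS, 2022.

\bibitem{EH} P.~Erd\H os and R.~R. Hall, \emph{Probabilistic methods in group theory
II}, Houston J. Math. \textbf{2} (1976), 173--180.

\bibitem{ER} P.~Erd\H os and A.~R\'enyi, \emph{Probabilistic methods in group theory},
J. Analyse Math. \textbf{14} (1965), 127--138.

\bibitem{JKZ} M.~Jaber, V.~M. Kumar and D.~Zuckerman, \emph{Linear hashing is optimal},
arXiv:2505.14061.

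\bibitem{KT} D.~Kane and T.~Tao, \emph{A bound on partitioning clusters}, Electron. J.
Combin. \textbf{24} (2017); arXiv:1702.00912.

\bibitem{Pan} D.~Panchenko, \emph{On differentiability of the Parisi formula}, Electron.
Commun. Probab. \textbf{13} (2008), 241--247.

\bibitem{Tal} M.~Talagrand, \emph{The Parisi formula}, Ann. of Math. \textbf{163} (2006),
221--263.

\bibitem{Zeros} \emph{Zeros, chaos expansion and density of states of mean-field spin
glasses up to the static transition}, preprint, arXiv:2612.49795.

\end{thebibliography}

\end{document}
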